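# Exact Multi-hop Feedback over One-hop Links: Square-Root Observer Order for Linear Laws on Bounded-Degree Graphs, and Tight Bounds on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states each of $n$ agents needs in order to apply a $k$-hop feedback law exactly, using Lipschitz dynamics and 1-hop communication. For agents of fixed dimension on a connected graph of bounded degree, $O(\sqrt n)$ states suffice for every law with linear closed loop, even a centralized one. This also holds for jointly observable multi-channel linear plants of dimension $O(n)$ with inputs of fixed dimension. On a path, the worst-case order for linear $k$-hop laws, $k\ge2$, is $\Theta(\kappa\log(2n/\kappa^2))$, where $\kappa=\min\{k,\sqrt n\}$. On grids of fixed dimension and for fixed $k\ge2$, the worst-case order for globally Lipschitz laws is $\Theta(\log n)$. Thus the size-independent order of sliding-mode $k$-hop observers cannot be matched by an exact Lipschitz design. Our observers converge globally at any prescribed exponential rate. They use a common clock and centrally designed gains that depend on $n$.

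## I. Introduction

Feedback laws for multi-agent systems often require more information than the network supplies. The input of an agent may depend on agents $k$ hops away, or on the whole team, while messages travel only between neighbors. Distributed observers fill this gap, and the number of states they place on each agent is a basic measure of their scalability.

Existing designs are of three kinds. In [1], [2], every agent reconstructs the global state. This implements any linear state feedback exactly [2], but the local order is proportional to the dimension of the whole plant, even after the reduction in [3]. Partitioned observers [4] and prescribed performance $k$-hop observers [5] have much smaller order, and guarantee convergence of the error to a small set. Finally, the $k$-hop observers of Gasparri and Marino [6] and of Zaccherini, Liu and Dimarogonas [7] are exact, and their order depends only on the size of a $k$-hop neighborhood. They rely on discontinuous sign terms and on known bounds on the inputs or their derivatives.

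This paper starts from [7] and asks what the discontinuity buys. Can a Lipschitz observer be exact with an order independent of $n$? If not, must one return to order $n$? Both answers are negative. For agents of fixed dimension and $k\ge 2$, we obtain the following worst-case orders per agent.

| Communication graph | Feedback laws | Order |
|---|---|---|
| Connected, bounded degree | Linear, any $k$ | $O(\sqrt n)$ |
| Path | Linear, $k$-hop | $\Theta(\kappa\log(2n/\kappa^2))$, $\kappa=\min\{k,\sqrt n\}$ |
| Grid of fixed dimension | Globally Lipschitz, $k$ fixed | $\Theta(\log n)$ |
| Bounded doubling constant | Globally Lipschitz, $k$ fixed | $O(\log n)$ on average |

On paths, we also determine the least order of each individual linear law, up to a factor $O(\log n)$, by a rank formula. The lower bounds cover nonlinear and time-varying observers. The $O(\sqrt n)$ bound extends to the output feedback problem of [2], on undirected graphs of bounded degree and with periodic controllers. To our knowledge, all earlier exact implementations of an arbitrary gain have order linear in $n$.

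Several ingredients come from other areas. The lower bounds use a propagation estimate of Lieb–Robinson type [8], and they sum shared information over a dyadic tree, in the spirit of [9]. The constructions borrow redundant computation from network emulation [10], retiming from systolic circuits [11], and hierarchies of regions from [12]. Errors are corrected through one persistently exciting scalar projection. This device is classical in identification [13] and was used to compress messages in [14].

Section II states the problem, and Section III proves the lower bounds. Section IV constructs exact predictors, and Section V a network that corrects their errors. Section VI combines the two and gives the main theorems. Section VII concludes.

## II. Preliminaries and Problem Setting

**Notation.** Norms are Euclidean unless indicated, and logarithms are in base 2. For a set $J$ of agents, $x_J$ stacks the $x_j$, $j\in J$. We write $\|w\|_t=\operatorname{ess\,sup}_{0\le\tau\le t}\|w(\tau)\|$. The letter $c$ denotes constants that may change from line to line and may depend on the whole system, including $n$. When describing orders, $O(\cdot)$ and $\Theta(\cdot)$ hide only the agent dimension, the maximum degree and any parameters declared fixed.

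### A. Communication graph

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ agents and maximum degree $\Delta$. Let $\mathcal B(J,r)$ be the set of agents within distance $r$ of $J$, including $J$. The *$d$-dimensional grid* is $\{0,\dots,m-1\}^d$ with nearest-neighbor edges. A graph has *doubling constant* $\Lambda$ if every ball is covered by $\Lambda$ balls of half its radius.

Walk around a spanning tree, omit the final return to the root, and duplicate some entries so that the length $L$ of the list is a power of two. This gives a *tour* $\pi:\{1,\dots,L\}\to\mathcal V$ with $n\le L<4n$. Consecutive *positions* belong to equal or adjacent agents, and each agent owns between $1$ and $2\Delta$ positions. A *dyadic block* is a set of positions $\{j2^p+1,\dots,(j+1)2^p\}$.

### B. Multi-agent system

The agents obey
$$\dot x_i=f_i(x_i)+u_i+w_i,\qquad x_i\in\mathbb R^N, \tag{1}$$
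where $f_i$ is globally Lipschitz and $w_i$ is a measurable, locally bounded disturbance. A *$k$-hop law* is a globally Lipschitz map $q$ such that $q_i$ depends only on $x_{\mathcal B(i,k)}$. Its ideal closed loop is $\dot x=\Phi(x)$, with $\Phi_i=f_i+q_i$. The law is *linear* if $\Phi$ is linear. The *$k$-hop consensus law* is given by $\Phi_i(x)=\sum_{j\in\mathcal B(i,k)}(x_j-x_i)$.

**Definition 1.** A *protocol of reach $r\ge1$* is a controller
$$\dot\theta_i=g_i(t,s_{\mathcal B(i,r)}),\qquad u_i=h_i(t,s_{\mathcal B(i,r)}),\qquad s_i=(x_i,\theta_i). \tag{2}$$
The maps $g_i,h_i$ are continuous, and locally Lipschitz in $s$ uniformly on bounded time intervals. The *order* of agent $i$ is $D_i=\dim s_i$.

The reach is the number of hops that a signal can cross without passing through an integrator. If $r\ge k$, no observer is needed.

**Definition 2.** Let $w=0$. A protocol is *exact* for $q$ if, for every $x(0)$, some $\theta(0)$ gives $u(t)=q(x(t))$ for all $t\ge0$. It is *locally exact* if this holds for every $x(0)$ in some nonempty open set, on a time interval $[0,\tau]$, where $\tau>0$ may depend on $x(0)$.

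Exactness is the usual requirement that an observer started with zero error keeps zero error. The initialization may depend on the global state in any way.

**Problem 1.** Given $q$, find a constant $c$ and, for every $\lambda\ge1$, an exact protocol of reach 1 whose solutions exist for all $t\ge0$ and satisfy, for all $s(0)$ and $w$,
$$\|u(t)-q(x(t))\|\le c\,e^{-\lambda t}\|s(0)\|+\frac c\lambda\|w\|_t, \tag{3}$$
$$\|s(t)\|\le c\,\big(\|s(0)\|+\|x\|_t+\|w\|_t\big). \tag{4}$$
Let $D(q)$ be the least $D$ for which this is possible with all orders at most $D$.

### C. A rank index

Let $\Phi$ be a $\nu\times\nu$ matrix. For a space $\mathcal Y$ of row vectors, put
$$\mathcal K_\ell(\mathcal Y)=\mathcal Y+\mathcal Y\Phi+\dots+\mathcal Y\Phi^{\ell-1},\qquad \mathcal K_0=0.$$
Multiplication by $\Phi$ maps $\mathcal K_{\ell+1}/\mathcal K_\ell$ onto $\mathcal K_{\ell+2}/\mathcal K_{\ell+1}$. The increments of $\dim\mathcal K_\ell$ are therefore nonincreasing, and
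$$\dim\mathcal K_{2\ell}\le2\dim\mathcal K_\ell,\qquad \dim(\mathcal K_{2\ell+1}/\mathcal K_{2\ell})\le\tfrac1\ell\dim\mathcal K_\ell. \tag{5}$$

Given row spaces $\mathcal X_i$, $i\in\mathcal V$, write $\mathcal X_J=\sum_{i\in J}\mathcal X_i$ and define
$$\chi_\ell=\max_{J\text{ connected},\ |J|\le\ell}\frac{\dim\mathcal K_\ell(\mathcal X_J)}{\ell},\qquad \chi=\max_{\ell\ge1}\chi_\ell. \tag{6}$$
For a linear law, $\mathcal X_i$ is spanned by the coordinates of $x_i$. Then $\dim\mathcal K_\ell(\mathcal X_J)$ is the rank of the $\ell$-step observability matrix of the output $x_J$.

## III. Lower Bounds on the Observer Order

The first lemma shows that many derivatives of the ideal trajectory must be stored close to the agent that follows it.

**Lemma 1.** *Let a protocol of reach $r$ be locally exact for a linear law. There are an open cube $Q$, a dense set $Q_0\subseteq Q$ and a bounded map $x\mapsto s(x)=(x,\theta(x))$ on $Q_0$ with the following property. For each $I\subseteq\mathcal V$ and $m\ge1$, there is $c$ such that, for all $x,x'\in Q_0$ and $0\le l<m$,*
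$$\|(\Phi^l(x-x'))_I\|\le c\rho^{1-l/m},\qquad \rho=\max_{j\in\mathcal B(I,rm)}\|s_j(x)-s_j(x')\|. \tag{7}$$

*Proof.* For an integer $R\ge1$, let $X_R$ be the set of initial states that admit a solution with $u=q(x)$ and $\|s(t)\|\le R$ on $[0,1/R]$. These sets cover an open set. By Baire's theorem, one of them is dense in an open cube $Q$. Put $Q_0=X_R\cap Q$, fix one such solution for each $x\in Q_0$, and let $s(x)$ be its initial value.

For the solutions attached to $x$ and $x'$, let $\delta_a(t)=\max_{j\in\mathcal B(I,ra)}\|s_j(t)-s'_j(t)\|$. A Lipschitz constant $l_0$ on the ball of radius $R$ gives
$$\delta_a(t)\le\rho+l_0\int_0^t\delta_{a+1}(t')\,dt'\quad(0\le a<m),\qquad \delta_m\le2R.$$
Iterating yields $\delta_0(t)\le\rho e^{l_0t}+2R(l_0t)^m/m!$.

By exactness, $x(t)-x'(t)=e^{\Phi t}(x-x')$. Hence, for every $\tau\le1/R$, the polynomial $\sum_{l<m}t^l(\Phi^l(x-x'))_I/l!$ is bounded by $c(\rho+\tau^m)$ on $[0,\tau]$. Rescale this interval to $[0,1]$. Since all norms on polynomials of degree below $m$ are equivalent,
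$$\tau^l\|(\Phi^l(x-x'))_I\|\le c(\rho+\tau^m).$$
Take $\tau=R^{-1}(\rho/(2R))^{1/m}$, or let $\tau\to0$ if $\rho=0$. ∎

**Theorem 1.** *On a path, every protocol of reach $r$ that is locally exact for a linear law satisfies $\max_iD_i\ge\chi/(10r)$.*

*Proof.* Let $J$ be an interval with $|J|\le\ell$. Put $\mathcal Ox=((\Phi^lx)_J)_{l<\ell}$ and $D=\max_iD_i$. The set $\mathcal B(J,2r\ell)$ has at most $5r\ell$ agents. So the values of $s_{\mathcal B(J,2r\ell)}(x)$ are covered by $c\varepsilon^{-10r\ell D}$ cubes of side $\varepsilon^2$.

By (7) with $m=2\ell$, the set $\mathcal OQ_0$ is covered by equally many sets of diameter $c\varepsilon$. It is dense in a relatively open subset of the range of $\mathcal O$. Letting $\varepsilon\to0$ gives $\operatorname{rank}\mathcal O\le10r\ell D$. ∎

For fixed $k$, the index $\chi$ stays bounded as the path grows. The next theorem shows that the order is nevertheless unbounded, because the costs of different length scales add up.

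**Theorem 2.** *Let $\mathcal G$ be the path $1,\dots,n$ and let $k>r$. Consider a linear $k$-hop law whose blocks $\Phi_{i,i+k}$ are all invertible. Put $\beta=2(r+1)$ and $\omega=2+2r\beta$. Every locally exact protocol of reach $r$ satisfies*
$$\frac1n\sum_iD_i\ \ge\ \frac{Nk\,p^*}{8\beta\omega},\qquad p^*=\left\lfloor\log\frac{n}{2\omega k^2}\right\rfloor. \tag{8}$$

*Proof.* We may assume $p^*\ge1$.

*Step 1: an interval determines the states beyond its end.* Let $h\ge k$ be an integer. Let $J$ be an interval of $\omega h$ agents with right end $b$, where $b+kh\le n$. Put $J^+=J\cup\{b+1,\dots,b+kh\}$. We claim that, for $x,x'\in Q_0$,
$$\|x_{J^+}-x'_{J^+}\|\le c\,\|s_J(x)-s_J(x')\|^{1/\beta}. \tag{9}$$

Take $m=\beta h$, and let $I$ be the interval of $2k$ agents ending at $b-rm$. Since $2k+2rm\le\omega h$, we have $\mathcal B(I,rm)\subseteq J$. By Lemma 1, the right side of (9) bounds $(\Phi^l(x-x'))_I$ for all $l\le(\beta-1)h$.

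Block row $i$ of $\Phi$ expresses $x_{i+k}$ through $(\Phi x)_i$ and $x_{i-k},\dots,x_{i+k-1}$. Apply this successively to the last $k$ agents of an interval $I'$ with $|I'|\ge2k$. It follows that $\mathcal X_{I'}+\mathcal X_{I'}\Phi$ contains the coordinates of the next $k$ agents.

By induction, the vectors $(\Phi^lx)_I$ with $l\le(\beta-1)h$ linearly determine all existing agents from the left end of $I$ up to
$$b-r\beta h+k(\beta-1)h\ \ge\ b+kh.$$
The inequality holds because $(r+1)(k-r)\ge k$. Since $x_J$ is part of $s_J$, (9) follows.

*Step 2: discretization.* Let $X=(X_1,\dots,X_n)$ be uniform on a maximal product grid of spacing $4\varepsilon$ in $Q$. The $X_i$ are independent, with Shannon entropy
$$\mathsf H(X_i)=N\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$
For each grid point, choose $x(X)\in Q_0$ within $\varepsilon$ of it in the maximum norm. Partition $\mathbb R^{D_i}$ into cubes of side $\alpha\varepsilon^\beta$, and let $Z_i$ be the cube containing $s_i(x(X))$. Then
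$$\mathsf H(Z_i)\le\beta D_i\log(1/\varepsilon)+O(1).$$

Choose $\alpha>0$, independent of $\varepsilon$, so small that equal values of $Z_J$ make the right side of (9) at most $\varepsilon$, for each of the finitely many $J$. The two grid points then differ by at most $3\varepsilon$ in each coordinate of $J^+$, so they agree there. Thus $X_{J^+}$ is a function of $Z_J$.

*Step 3: summation over scales.* Let $J'$ and $J''$ be consecutive intervals of length $\omega h$ as in Step 1. The $kh$ variables $X_j$ that follow $J'$ are a function of $Z_{J'}$ and also a function of $Z_{J''}$. Therefore
$$\mathsf H(Z_{J'\cup J''})\le\mathsf H(Z_{J'})+\mathsf H(Z_{J''})-Nkh\log(1/\varepsilon)+O(1). \tag{10}$$

Take an interval $J$ of length $\ell=\omega k2^{p^*}\le n/2$ in the first half of the path. Since $k^22^{p^*}\le n/2$, (10) applies to its dyadic pieces with $h=k2^p$, $0\le p<p^*$. Each level has $\ell/(2\omega h)$ pairs. Summing over pairs and levels gives
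$$0\le\mathsf H(Z_J)\le\sum_{i\in J}\mathsf H(Z_i)-\frac{Nk\ell p^*}{2\omega}\log(1/\varepsilon)+O(1).$$
Letting $\varepsilon\to0$ yields $\sum_{i\in J}D_i\ge Nk\ell p^*/(2\beta\omega)$. The first half of the path contains at least $n/(4\ell)$ disjoint intervals of length $\ell$, which proves (8). ∎

**Corollary 1.** *On the $d$-dimensional grid of side $m$, let a protocol of reach $r<k$ be locally exact for the $k$-hop consensus law. Then (8) holds with $p^*=\lfloor\log(m/(2\omega k^2))\rfloor$.*

*Proof.* Merge the agents that share their first coordinate. This gives a path of $m$ agents of dimension $Nm^{d-1}$ and a protocol of reach $r$. The blocks $\Phi_{i,i+k}$ are identity matrices, so Theorem 2 applies. ∎

**Remark 1.** The observer in [7] uses the states and inputs of agents two hops away, and those inputs depend on states one hop further. Its information pattern thus has reach at most 3. By Theorem 2, for $k$-hop consensus on paths with fixed $k\ge4$, no locally Lipschitz redesign with this pattern can be both exact and of order independent of $n$.

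## IV. Distributed $k$-hop State Predictor

We first construct a redundant model of the ideal closed loop that has only 1-hop couplings.

**Definition 3.** A *predictor* for $\Phi$ consists of a matrix $T$ with block rows $T_i$, a block diagonal matrix $\Pi$ with blocks $\Pi_i$, and a globally Lipschitz map $F$, such that $F_i(z)$ depends only on $z_{\mathcal B(i,1)}$ and
$$\Pi T=I,\qquad F(Tx)=T\Phi(x)\quad\text{for all }x. \tag{11}$$
The *load* of agent $i$ is the number of rows of $T_i$.

### A. Linear laws

Fix a real $a_0$ such that $S=\Phi+a_0I$ is invertible. Replacing $\Phi$ by $S$ does not change the spaces $\mathcal K_\ell$. The next lemma regenerates many signals from a few, using a chain of small systems.

**Lemma 2.** *For every row space $\mathcal Y$ and every $\ell\ge1$, there are spaces $\mathcal P\subseteq\mathcal Y$ and $\mathcal U_0,\dots,\mathcal U_{\ell-1}$ such that*
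$$\dim\mathcal P\le\tfrac1\ell\dim\mathcal K_\ell(\mathcal Y),\qquad \dim\mathcal U_j\le2\dim\mathcal Y,\qquad \mathcal Y\subseteq\mathcal P+\mathcal U_0,$$
*and $\mathcal U_jS\subseteq\mathcal U_{j-1}+\mathcal U_j+\mathcal U_{j+1}$ for $0\le j<\ell$, where $\mathcal U_{-1}=\mathcal P$ and $\mathcal U_\ell=0$.*

*Proof.* The map $y\mapsto yS^{2\ell}$ sends $\mathcal Y$ onto $\mathcal K_{2\ell+1}(\mathcal Y)/\mathcal K_{2\ell}(\mathcal Y)$. Let $\mathcal P$ be a complement of its kernel in $\mathcal Y$. The bound on $\dim\mathcal P$ follows from (5), and
$$\mathcal YS^{2\ell}\subseteq\mathcal PS^{2\ell}+\mathcal K_{2\ell}(\mathcal Y).$$
Multiply by $S^{-2\ell}$. A basis matrix $Y$ of $\mathcal Y$ then satisfies
$$Y=P+\sum_{l=1}^{2\ell}M_lYS^{-l}$$
for some matrices $M_l$ and some $P$ with rows in $\mathcal P$. Define
$$Y_j=YS^{-j-1},\qquad R_j=\sum_{l=2j+1}^{2\ell}M_lYS^{j-l}.$$
Then $Y_{-1}=Y=P+R_0$ and $R_\ell=0$. Moreover, for $0\le j<\ell$,
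$$Y_jS=Y_{j-1},\qquad R_jS=M_{2j+1}Y_{j-1}+M_{2j+2}Y_j+R_{j+1}.$$
Let $\mathcal U_j$ be spanned by the rows of $Y_j$ and $R_j$. ∎

**Theorem 3.** *Let $\Phi\in\mathbb R^{\nu\times\nu}$ with $\nu\le Nn$, and let $\dim\mathcal X_i\le N$ for all $i$. There are row spaces $\mathcal W_i\supseteq\mathcal X_i$ such that*
$$\mathcal W_i\Phi\subseteq\sum_{j\in\mathcal B(i,1)}\mathcal W_j,\qquad \dim\mathcal W_i\le2\Delta\Big(10\sum_{p=0}^{\log L-1}\chi_{2^p}+8N^2\Big). \tag{12}$$
*In particular, every linear law has a predictor whose loads obey this bound.*

*Proof.* We work on the tour. For each dyadic block $J=\{a,\dots,a+\ell-1\}$, we construct spaces $\mathcal W^J_p$, $p\in J$, and a *port*
$$\mathcal P_J\subseteq\mathcal K_\ell(\mathcal X_{\pi(J)}),\qquad \dim\mathcal P_J\le2\chi_\ell.$$
The port contains the signals that must be supplied to the left end of $J$. Put $\overline{\mathcal W}^J_a=\mathcal W^J_a+\mathcal P_J$, and $\overline{\mathcal W}^J_p=\mathcal W^J_p$ for $p\ne a$. We maintain
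$$\mathcal X_{\pi(p)}\subseteq\overline{\mathcal W}^J_p,\qquad \mathcal W^J_pS\subseteq\sum_{p'\in J,\ |p'-p|\le1}\overline{\mathcal W}^J_{p'}. \tag{13}$$

For $\ell=1$, take $\mathcal W^J_a=0$ and $\mathcal P_J=\mathcal X_{\pi(a)}$.

For $\ell=2h$, let $J'$ and $J''$ be the left and right halves of $J$. Apply Lemma 2, with length $\ell$, to
$$\mathcal Y=\mathcal P_{J'}+\mathcal P_{J''}S^h\subseteq\mathcal K_\ell(\mathcal X_{\pi(J)}),$$
and let $\mathcal P_J$ be the resulting space $\mathcal P$. Since $\pi(J)$ is connected, (5) gives
$$\dim\mathcal P_J\le\tfrac1\ell\dim\mathcal K_{2\ell}(\mathcal X_{\pi(J)})\le2\chi_\ell.$$
Keep the spaces of both halves, and add:

- $\mathcal P_{J''}S^j$ at position $a+h-j$, for $0\le j<h$;
- $\mathcal U_j$ at position $a+j$, for $0\le j<\ell$.

We check (13). Since $\mathcal Y\subseteq\mathcal P_J+\mathcal U_0\subseteq\overline{\mathcal W}^J_a$, both old ports are still available at their positions. So (13) persists for the old spaces. Multiplying $\mathcal P_{J''}S^j$ by $S$ gives the space added one position to its left, or a subspace of $\mathcal Y$ when $j=h-1$. The spaces $\mathcal U_j$ are covered by Lemma 2. This step adds at most $\dim\mathcal P_{J''}+2\dim\mathcal Y\le10\chi_h$ dimensions per position.

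The port of the whole tour has dimension at most $2\chi_L\le2\nu/L\le2N$. Apply Lemma 2 to it with $\ell=2NL>\nu$, which forces $\mathcal P=0$. Add $\mathcal U_j$ at position $1+\lfloor j/(2N)\rfloor$. This supplies the last port and costs at most $8N^2$ dimensions per position. Summing the spaces at the positions of agent $i$ gives $\mathcal W_i$ and (12).

Finally, let $T_i$ be a basis matrix of $\mathcal W_i$. By (12), $T\Phi=FT$ for a matrix $F$ with only 1-hop blocks. For a linear law, the inclusion $\mathcal X_i\subseteq\mathcal W_i$ provides $\Pi_i$. ∎

**Corollary 2.** *The bound in (12) is $O(\sqrt n)$. For a linear $k$-hop law on a path, it is $O(\kappa\log(2n/\kappa^2))$, where $\kappa=\min\{k,\sqrt n\}$.*

*Proof.* For $|J|\le\ell$, the space $\mathcal K_\ell(\mathcal X_J)$ has dimension at most $\min\{N\ell^2,Nn\}$. So $\chi_\ell\le N\min\{\ell,n/\ell\}$, and these terms sum to $O(\sqrt n)$ over the powers of two.

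In the second case, $\mathcal K_\ell(\mathcal X_J)$ involves the coordinates of at most $3k\ell$ agents, so also $\chi_\ell\le3Nk$. The scales $\ell\le\kappa$ and $\ell\ge n/\kappa$ contribute $O(\kappa)$. At most $\log(2n/\kappa^2)$ scales remain, and each contributes at most $3N\kappa$. ∎

### B. Nonlinear laws

Suppose that the sets $\mathcal S_i\subseteq\mathcal V$ satisfy
$$i\in\mathcal S_i,\qquad \mathcal B(\mathcal S_i,k)\subseteq\bigcup_{i'\in\mathcal B(i,1)}\mathcal S_{i'}. \tag{14}$$
Let agent $i$ store a copy of $x_j$ for each $j\in\mathcal S_i$. It updates this copy by evaluating $\Phi_j$ on a fixed choice of copies held in $\mathcal B(i,1)$. This gives a predictor with loads $N|\mathcal S_i|$ for every $k$-hop law.

**Example 1.** On the four-agent path with $k=3$ considered in [7], take $\mathcal S_1=\{1\}$, $\mathcal S_2=\{2,3,4\}$, $\mathcal S_3=\{1,2,3\}$ and $\mathcal S_4=\{4\}$. Agent 1 reads $x_4$ from the copy held by agent 2. No neighbor of agent 2 holds $x_4$, so a consensus term cannot correct this copy. Section V deals with this difficulty.

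**Theorem 4.** *Sets satisfying (14) exist with:*

1. *$\max_i|\mathcal S_i|=O(k^d\log n)$ on the $d$-dimensional grid, for fixed $d$;*
2. *$\frac1n\sum_i|\mathcal S_i|\le\Lambda^{\lceil\log(28k)\rceil}(\lceil\log n\rceil+1)$ on every connected graph with doubling constant $\Lambda$.*

*Proof.* 1) For points of $\mathbb R^d$, write $|\cdot|$ for the 1-norm. Let $0\le p\le\lceil\log m\rceil$ and $R_p=4dk2^p$. For $v\in\mathcal V\cap2^p\mathbb Z^d$, put $v'=2^{p+1}\lfloor v/2^{p+1}\rfloor$, so that $|v-v'|\le d2^p$. Define
$$\psi_{p,v}(j)=\frac j{2k}+\Big(1-\frac1{2k}\Big)\big(v+\vartheta(j)(v'-v)\big),$$
$$\vartheta(j)=\min\Big\{1,\max\Big\{0,\frac{|j-v|}{R_p}-2\Big\}\Big\}.$$
The map $\psi_{p,v}$ sends $\mathcal V$ into $[0,m-1]^d$. Its second term is $1/(4k)$-Lipschitz, so
$$\frac{|j-j'|}{4k}\le|\psi_{p,v}(j)-\psi_{p,v}(j')|\le\frac{3|j-j'|}{4k}. \tag{15}$$
Put $j$ in $\mathcal S_i$ if, for some $p$ and $v$,
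$$|j-v|\le3R_p\quad\text{and}\quad|i-\psi_{p,v}(j)|\le d.$$
Taking $p=0$ and $v=i$ shows that $i\in\mathcal S_i$.

Let $j\in\mathcal S_i$ through $(p,v)$, let $|j'-j|\le k$, and put $y=\psi_{p,v}(j')$. By (15), $|i-y|\le d+1$. If $|i-y|>d$, some coordinate differs by more than 1, and a grid step in that coordinate reduces the distance by 1. Hence $|i'-y|\le d$ for some $i'\in\mathcal B(i,1)$.

If $|j'-v|\le3R_p$, then $j'\in\mathcal S_{i'}$. Otherwise $p<\lceil\log m\rceil$, $\vartheta(j')=1$ and
$$|j'-v'|\le3R_p+k+d2^p\le2R_{p+1}.$$
Then $y=\psi_{p+1,v'}(j')$, and again $j'\in\mathcal S_{i'}$. This proves (14).

Fix $i$ and $p$. Any $v$ contributing to $\mathcal S_i$ satisfies $|i-v|\le d+3R_p/(2k)+d2^p\le8d2^p$, so there are at most $(16d+1)^d$ choices of $v$. By (15), each contributes a set of diameter at most $8dk$, hence at most $(8dk+1)^d$ agents. Summing over $p$ gives the bound.

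2) Let $\mathcal Z_0=\mathcal V$. Let $\mathcal Z_{p+1}$ be a maximal subset of $\mathcal Z_p$ with pairwise distances at least $2^{p+1}$. For $0\le p\le\lceil\log n\rceil$ and $v\in\mathcal Z_p$, put $\mathcal B(v,R_p)$ in $\mathcal S_v$, where now $R_p=5k2^p$. At the last level, this ball is $\mathcal V$.

Below the last level, choose a walk $v=v_0,\dots,v_b\in\mathcal Z_{p+1}$ of $b=2^{p+1}$ steps, with pauses allowed. For $1\le a\le b$, put in $\mathcal S_{v_a}$ the shell
$$\{j:\ R_p+k(a-1)<\operatorname{dist}(v,j)\le R_p+ka\}.$$
Regard the ball as shell 0. For $a<b$, the $k$-neighborhood of shell $a$ lies in that shell and the adjacent ones. For $a=b$, it lies in
$$\mathcal B(v_b,R_p+k(b+1)+b)\subseteq\mathcal B(v_b,R_{p+1})\subseteq\mathcal S_{v_b}.$$
Thus (14) holds.

At level $p$, agent $j$ is copied at most once for each $v\in\mathcal Z_p\cap\mathcal B(j,7k2^p)$. This ball is covered by $\Lambda^{\lceil\log(28k)\rceil}$ balls of radius at most $2^p/4$, each containing at most one point of $\mathcal Z_p$. Summing over $j$ and $p$ gives the bound. ∎

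## V. Distributed Error Correction

An entry of the predictor error $z-Tx$ may involve distant agents, so no agent can measure it. However, any scalar projection of the error is a sum of locally known terms. We pass all these terms through the same number of identical filters. Their sum then stays exactly zero when the error is zero, even though the individual terms vary.

**Lemma 3.** *Let $e=\sum_iH_io_i\in\mathbb R^M$, where the $H_i$ are constant matrices and $o_i$ is a signal available to agent $i$ and its neighbors. Suppose that $\dot e=v+\delta$, where each entry of $v$ is set by a designated agent. There is a constant $c$ with the following property. For every $\mu>0$, a linear periodic network with 1-hop couplings, state $\zeta$ and at most $3\log L+1$ states per tour position generates $v$ so that*
$$\|e(t)\|\le ce^{-\mu t}\big(\|e(0)\|+\|\zeta(0)\|\big)+c\int_0^te^{-\mu(t-\tau)}\|\delta(\tau)\|\,d\tau \tag{16}$$
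*and $\|\zeta(t)\|\le c(\|\zeta(0)\|+\|o\|_t)$.*

*Proof.* *Construction.* Let $\varphi(t)=(\cos t,\dots,\cos Mt)^\top$. A *filter* is a scalar system with transfer function $1/(1+\varepsilon\sigma)$, where $\sigma$ is the Laplace variable, and its state is its output. Give the first position of agent $i$ the signal $\varphi^\top H_io_i$, and give its other positions the signal 0.

Recursively, consider a dyadic block $J$ of length $2h$. Pass the signal of each half through a chain of $h$ filters, placed along a walk of $h$ steps from the left end of that half to the left end of $J$. For the right half, the walk is straight. For the left half, it goes out and back, or stays in place if $h=1$. The signal of $J$ is the sum of the two final filter states. Each level uses at most three filters per position.

Every route from a position to the signal of the whole tour contains exactly $L-1$ filters. Pass this last signal through $L$ further filters, one at each position. Each filter now has a well-defined stage $a\in\{1,\dots,2L-1\}$, and each filter before the last stage feeds exactly one filter of the next stage. The sums $\bar\zeta_a$ of the states at stage $a$ therefore satisfy
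$$\varepsilon\dot{\bar\zeta}_a=-\bar\zeta_a+\bar\zeta_{a-1},\qquad \bar\zeta_0=\varphi^\top e. \tag{17}$$

Every agent holds some $\bar\zeta_a$ with $a\ge L$. It sets each of its entries of $v$ to $v_b=-\varphi_b\bar\zeta_a$. Thus $v=-\Gamma(t)\bar\zeta$, where $\bar\zeta=(\bar\zeta_a)_{a\ge1}$ and $\Gamma\mathbf 1=\varphi$.

*Stability.* Let $\delta=0$ and $\eta=\bar\zeta-\mathbf 1\varphi^\top e$. Then
$$\dot e=-\varphi\varphi^\top e-\Gamma\eta,\qquad \dot\eta=\varepsilon^{-1}A_0\eta-\mathbf 1\tfrac{d}{dt}(\varphi^\top e),$$
where $A_0$ has $-1$ on the diagonal and $1$ on the subdiagonal, and so is Hurwitz.

Along the reduced system $\dot e=-\varphi\varphi^\top e$, we have $\frac d{dt}\|e\|^2=-2(\varphi^\top e)^2$. If $\|e\|$ is unchanged over a period, then $e$ is constant and $\varphi^\top e\equiv0$, so $e=0$. The reduced periodic system is therefore exponentially stable.

Choose a periodic quadratic Lyapunov function $V_1(t,e)$ with derivative $-\|e\|^2$ along the reduced system. Choose a quadratic $V_2(\eta)$ with derivative $-\|\eta\|^2$ along $\dot\eta=A_0\eta$. Along the full system,
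$$\dot V_1+\dot V_2\le-\|e\|^2-\varepsilon^{-1}\|\eta\|^2+c\|\eta\|(\|e\|+\|\eta\|),$$
with $c$ independent of $\varepsilon$. Fix $\varepsilon$ so small that the right side is negative definite. The transition matrix of $(e,\bar\zeta)$ is then bounded by $ce^{-\alpha(t-\tau)}$ for some $\alpha>0$.

*Rate.* Put $\gamma=\mu/\alpha$. Replace $\varphi(t)$ by $\varphi(\gamma t)$ and $\varepsilon$ by $\varepsilon/\gamma$, and multiply the feedback $v$ by $\gamma$. This rescales time in the unforced system, so its transition matrix is bounded by $ce^{-\mu(t-\tau)}$ with the same $c$. Variation of constants gives (16). Finally, each filter state is bounded in magnitude by its initial magnitude plus the supremum of its input. Induction on the stage gives the bound on $\zeta$. ∎

## VI. $k$-hop Estimation-Based Feedback Controller

### A. State feedback

**Lemma 4.** *Given a predictor for $\Phi$, Problem 1 has a solution with at most $3\log L+1$ states per tour position, in addition to the plant and predictor states.*

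*Proof.* Use
$$\dot z_i=F_i(z)+v_i,\qquad u_i=\Pi_iF_i(z)-f_i(x_i), \tag{18}$$
and put $e=z-Tx$. By (11), $\Pi F(Tx)=\Phi(x)$ and $(I-T\Pi)F(Tx)=0$. Hence
$$u-q(x)=\Pi\big(F(z)-F(Tx)\big),$$
$$\dot e=v+\delta,\qquad \delta=(I-T\Pi)\big(F(z)-F(Tx)\big)-Tw.$$
In particular, $\|\delta\|\le l_1\|e\|+\|T\|\|w\|$ for a constant $l_1$.

Apply Lemma 3 with $o_i=(x_i,z_i)$ and $\mu=\lambda+cl_1$, where $c$ is the constant in (16). The resulting protocol has reach 1. The closed loop is globally Lipschitz, so its solutions exist for all time.

Let $b(t)$ be the right side of (16). Since $\|e\|\le b$,
$$\dot b=-\mu b+c\|\delta\|\le-\lambda b+c\|T\|\|w\|.$$
Therefore
$$\|e(t)\|\le ce^{-\lambda t}\big(\|e(0)\|+\|\zeta(0)\|\big)+\frac{c\|T\|}\lambda\|w\|_t. \tag{19}$$
This gives (3). Together with $z=Tx+e$ and the bound on $\zeta$, it gives (4). If $w=0$, $z(0)=Tx(0)$ and $\zeta(0)=0$, then $e\equiv0$, so the protocol is exact. ∎

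We can now state the main result.

**Theorem 5.** *Consider (1) with fixed agent dimension $N$.*

1. *On connected graphs of bounded degree, every linear law has $D(q)=O(\sqrt n)$.*
2. *On the path, for $k\ge2$ and $\kappa=\min\{k,\sqrt n\}$,*
$$\max_{q\ \text{linear},\ k\text{-hop}}D(q)=\Theta\Big(\kappa\log\frac{2n}{\kappa^2}\Big).$$
3. *On the path, every linear law satisfies $\chi/10\le D(q)\le O(\chi\log n)$.*
4. *On grids of fixed dimension $d$, every globally Lipschitz $k$-hop law has $D(q)=O(k^d\log n)$. For fixed $k\ge2$, the $k$-hop consensus law has $D(q)=\Theta(\log n)$.*
5. *For fixed $k$ and fixed doubling constant, Problem 1 is solvable for every globally Lipschitz $k$-hop law with average order $O(\log n)$.*

*Proof.* The upper bounds follow from Lemma 4, applied to the predictors of Theorem 3, Corollary 2 and Theorem 4. The correction network adds $O(\Delta\log n)$ states per agent and $O(n\log n)$ in total. In 2), this cost is absorbed because $\log(2n)\le3\kappa\log(2n/\kappa^2)$. In 3), it is absorbed because $\chi\ge N$.

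The lower bounds in 3) and 4) are Theorem 1 and Corollary 1.

For the lower bound in 2), the case $n<320$ follows from $D(q)\ge1$. For $n\ge320$, put $k'=\min\{k,\lfloor\sqrt{n/80}\rfloor\}$. Then $k'\ge2$ and $\kappa/18\le k'\le\kappa$. Apply Theorem 2 with $r=1$ to the $k'$-hop consensus law. It gives
$$D(q)\ge\frac{Nk'p^*}{320},\qquad p^*=\Big\lfloor\log\frac n{20k'^2}\Big\rfloor\ge2.$$
Since $\log(2n/\kappa^2)\le p^*+7\le5p^*$, the claim follows. ∎

**Remark 2.** By (3) and Grönwall's inequality, on each bounded time interval $x(t)$ stays within a constant times $1/\lambda$ of the trajectory produced by $u=q(x)$ from the same $x(0)$ and $w$. Suppose also that the ideal loop is set-input-to-state stable for additive inputs, in analogy with [7]. Then, for $w=0$, (3) gives convergence to the target set. In cases 4) and 5), each agent can also read an estimate of every $k$-hop neighbor, with error bounded by (19).

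**Remark 3.** Linear time-invariant protocols cannot solve Problem 1 with sublinear order for all linear laws. Take a path with $n$ even, $N=1$, $f_i=0$ and $\Phi_i(x)=x_{n+1-i}-x_i$. For such a protocol, the transfer matrix from $w$ to $x$ is $(\sigma I-\Phi)^{-1}(I+R_\lambda(\sigma))$, and (3) implies $R_\lambda(1)\to0$ as $\lambda\to\infty$. The block of $(I-\Phi)^{-1}$ from the left half to the right half is invertible. So, for large $\lambda$, the corresponding transfer block has normal rank $n/2$. This block factors through $s_{n/2}$, and hence $D_{n/2}\ge n/2$.

### B. Output feedback for multi-channel plants

The square-root bound does not require full actuation or local state measurements. Consider, as in [2],
$$\dot x=Ax+\sum_{i=1}^nB_iu_i,\qquad y_i=C_ix, \tag{20}$$
and let $B$ and $C$ collect the $B_i$ and $C_i$.

**Theorem 6.** *Let $\dim x\le Nn$ and $\dim u_i\le N$, with $N$ fixed. Let $(C,A)$ be observable, and let $\mathcal G$ be connected with bounded degree. For every gain $K$ and every $\lambda>0$, there are linear periodic controllers with $O(\sqrt n)$ states per agent, each using only the outputs and controller states of $\mathcal B(i,1)$, such that*
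$$\|u(t)-Kx(t)\|\le c_\lambda e^{-\lambda t}\|s(0)\|,$$
*where $s$ is the closed-loop state. For every $x(0)$, some controller initialization gives $u\equiv Kx$. If $A+BK$ is Hurwitz, the closed loop is exponentially stable.*

*Proof.* Distribute the coordinates of $x$ among the agents, at most $N$ to each. Let $\mathcal X_i$ be spanned by the coordinates given to agent $i$ and the rows of $K_i$. Apply Theorem 3 and Corollary 2 to $\Phi=A+BK$, with $2N$ in place of $N$. We obtain an injective $T$ with $O(\sqrt n)$ rows per agent, a 1-hop matrix $F$ and a block diagonal $\hat K$ such that $FT=T\Phi$ and $\hat KT=K$. Use
$$\dot z=Fz+\xi,\qquad \dot\xi=v,\qquad u=\hat Kz.$$
The matrix $\bar F=F-TB\hat K$ satisfies $\bar FT=TA$. Hence $e=z-Tx$ obeys $\dot e=\bar Fe+\xi$.

Choose $H$ with $\ker H=T\ker C$. Since $HT$ vanishes on $\ker C$, we have $HT=H'C$ for some $H'$. Thus $He=Hz-H'y$.

The pair $(H,\bar F)$ is observable. Indeed, its unobservable space has the form $T\mathcal U$ with $\mathcal U\subseteq\ker C$. Since $\bar FT=TA$ and $T$ is injective, $\mathcal U$ is $A$-invariant, and so $\mathcal U=0$.

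Choose $G$ with $\|\exp((\bar F-GH)t)\|\le c_1e^{-2\lambda t}$, and put $e'=\xi+GHe$. Then
$$\dot e=(\bar F-GH)e+e',\qquad \dot e'=v+GH\dot e.$$
The vector $e'$ is a fixed linear function of the local signals $o_i=(y_i,z_i,\xi_i)$. Generate $v$ by applying Lemma 3 to $e'$ with $\mu>\lambda$.

Let $a(t)$ and $b(t)$ be the suprema over $[0,t]$ of $e^{\lambda\tau}\|e(\tau)\|$ and $e^{\lambda\tau}\|e'(\tau)\|$. Variation of constants and (16) give
$$a\le c_1\|e(0)\|+\frac{c_1}\lambda b,\qquad b\le c\big(\|e'(0)\|+\|\zeta(0)\|\big)+\frac{c_2}{\mu-\lambda}(a+b),$$
with constants independent of $\mu$ and $t$. For large $\mu$, it follows that
$$a+b\le c_\lambda\big(\|e(0)\|+\|e'(0)\|+\|\zeta(0)\|\big).$$
Since $u-Kx=\hat Ke$, this proves the estimate. The initialization $z(0)=Tx(0)$, $\xi(0)=0$, $\zeta(0)=0$ gives $u\equiv Kx$.

If $\Phi$ is Hurwitz, then $x$ decays exponentially, because $\dot x=\Phi x+B\hat Ke$. So do $z=Tx+e$, $\xi=e'-GHe$ and the stable filters driven by these signals. ∎

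The order $\sqrt n$ in Theorem 6 cannot be improved in general. The case $A=0$, $B=C=I$ on a path is covered by Theorem 2, with $k$ proportional to $\sqrt n$.

## VII. Conclusion and Future Work

Exact $k$-hop control with Lipschitz dynamics cannot, in general, have an order independent of the network size. It nevertheless needs far less than a copy of the global state at each agent. Order $O(\sqrt n)$ suffices for every linear law on graphs of bounded degree, and the dependence on $k$ and $n$ is determined on paths up to constant factors. For fixed $k\ge2$ on grids of fixed dimension, logarithmic order suffices for all globally Lipschitz laws and is necessary in the worst case.

These bounds count dynamic states, and hence also bound message dimensions. They do not bound the gains or the number of stored coefficients, and the constructions assume a known model, a common clock and no delays. Two questions remain open: whether the same orders are attainable with gains independent of $n$, and what the optimal order is on expander graphs.
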